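\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\des}{\mathrm{D}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eproof}{\hfill\rule{1.5ex}{1.5ex}\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
{\Large\bf Trajectory tracking for maneuverable\\[1mm]
nonholonomic systems without backstepping.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\large\bf Abstract}\end{center}
The paper is concerned with trajectory tracking for kinematic models of
wheeled vehicles with two inputs and $n+2$ coordinates. The heading angle is
assumed to have relative degree $n$ with respect to the steering input, to
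generate global normal coordinates, and to enter the right-hand sides of the
position equations only. Gusev and Makarov proved that for such a model a
single continuous memoryless feedback tracks, from every initial state of the
coordinate domain, every planar $C^{n+1}$ trajectory whose speed is bounded
away from zero and whose derivatives of orders $1,\dots,n+1$ are bounded.
Their proof builds a sequence of Lyapunov functions by backstepping. A shorter
proof is given here. The steering input is chosen so that the heading error,
as a function of the distance traveled by the vehicle, satisfies a linear
equation with constant coefficients. This equation is solved explicitly. The
position error is then handled by one scalar inequality, and the remaining
errors by uniform continuity. A short additional computation gives the same
conclusion for the original backstepping feedback. The theorem applies to a
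truck with on-axle trailers, in forward or backward motion, provided that no
two neighboring axles are orthogonal initially.

\section{Introduction.}

Feedback control of wheeled vehicles is usually divided into the stabilization
of a configuration, the following of a geometric path, and the tracking of a
trajectory prescribed in time (see the survey \cite{KM}). The present paper
belongs to the third group.

One way to obtain a tracking law is to linearize the model along the desired
motion \cite{W}. The resulting guarantee is local. A second way is to pass to
the chained form \cite{Sam,JN}, which confines the vehicle and the desired
motion to the domain of the transformation. A third way uses differential
flatness together with a rescaling of time \cite{RFLM,FLMR}.

Gusev and Makarov \cite{GM} work in coordinates formed by the heading angle,
the curvature of the path, and the derivatives of the curvature with respect to
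arc length. They assume that these coordinates are global and that the
equations for the variables other than position do not involve the heading.
Their main result, \cite[Theorem~3]{GM}, gives one memoryless feedback that
tracks every trajectory with speed bounded away from zero and with $n+1$
bounded derivatives, from any initial state of the coordinate domain. They
first choose a speed and a heading that would correct the position error. They
then prove a backstepping theorem for time-varying systems that are nonlinear
in the input, and apply it $n$ times. At each step they construct a new
Lyapunov function and cancel a cross term. I know of no other proof of their
result.

The purpose of this paper is to prove the result under the same hypotheses
without that construction. The cross terms need not be cancelled, because a
heading error $\eps$ acting over a distance $d\ell$ displaces the vehicle by at
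most $|\eps|\,d\ell$. It is therefore enough to make $\eps$ integrable along the
path of the vehicle, and this is achieved by steering so that
\[
\Bigl(\frac{d}{d\ell}+1\Bigr)^{n}\eps=0,
\]
where $\ell$ is the distance traveled by the vehicle itself. The whole
stability argument is contained in Section~5.

The normal form and the choice of speed and heading are those of \cite{GM},
apart from a different saturation function. The final passage to the original
variables by uniform continuity also follows \cite{GM}. Steering toward a
vector field so that the heading error obeys a first-order linear equation is
familiar for the unicycle, both in trajectory tracking \cite{MK} and in path
following \cite{KPC}. The steering law below is an $n$th order version of that
idea. Exact linearization with distance in place of time appears in
\cite{SF,STKS}, and the treatment of a heading error as a decaying perturbation
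of the position equations appears in \cite{PLLN}. The contribution of this
paper is to combine these devices into a short proof of the global theorem. No
result of the papers just cited is used without proof.

The theorem in \cite{GM} is stated for one particular feedback, and the feedback
of Section~5 is a different and simpler one. To recover the literal statement
as well, Appendix~A checks that the proof applies to the original feedback.

\section{Kinematic model.}

The plane $\R^2$ is identified with $\mathbb C$, and
$\langle\cdot,\cdot\rangle$ denotes its Euclidean inner product. Let
$\cO=\R\times\check\cO$ be a manifold of dimension $n\ge1$ with points
$y=(y_1,\check y)$, and put $\cM=\R^2\times\cO$. The vehicle has the state
$q=(x,y)\in\cM$ and the input $u=(u_1,u_2)$, and it moves according to
\begin{equation}\label{sys}
\dot x=u_1e^{iy_1},\qquad \dot y=u_1h_1(y)+u_2h_2(y).
\end{equation}
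Here $x$ is the position of a distinguished point on one of the axles, $y_1$ is
the heading angle of that axle's wheels, and $u_1$ is the signed speed of the
point. As in \cite{GM}, the vector fields $h_1,h_2$ are as smooth as the
formulas require. A metric on a manifold always means a distance that induces
its topology.

\section{Normal form and maneuverability.}

\begin{definition}
A trajectory $x^\des\in C^{n+1}([0,\infty),\R^2)$ is admissible if
$\inf_t|\dot x^\des(t)|>0$. It is strongly admissible if, moreover, its
derivatives of orders $1,\dots,n+1$ are bounded.
\end{definition}

\begin{definition}
A lift of $x^\des$ is a $C^1$ solution $q^\des=(x^\des,y^\des)$ of \eqref{sys}
in $\cM$, together with its continuous input $u^\des$. A maneuvering operator
$M$ assigns a lift to each admissible trajectory. The system is maneuverable on
$\cM$ if such an operator exists.
\end{definition}

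Write $L_h$ for the Lie derivative along $h$, and put
\[
S_k=L_{h_1}^{k-1}y_1\quad(k=1,\dots,n+1),\qquad S=(S_1,\dots,S_n),\qquad
b=L_{h_2}S_n .
\]
The following condition, which is the hypothesis of \cite[Theorem~1]{GM}, is
assumed throughout Sections 3--5.
\begin{itemize}
\item[{\bf A.}] $L_{h_2}S_k=0$ for $1\le k<n$, the function $b$ does not vanish,
and $S:\cO\to\R^n$ is a bijection.
\end{itemize}
For $u_1\ne0$ define $s=(s_1,\dots,s_{n+1})$ by
\begin{equation}\label{s}
s_k=S_k(y)\quad(k=1,\dots,n),\qquad s_{n+1}=S_{n+1}(y)+b(y)\,u_2/u_1 .
\end{equation}
Thus the steering input is recorded as one more coordinate. By condition {\bf A}
and the chain rule, solutions of \eqref{sys} satisfy
\begin{equation}\label{nf}
\dot x=u_1e^{is_1},\qquad \dot s_k=u_1s_{k+1}\quad(k=1,\dots,n).
\end{equation}
The vector obtained from $y^\des,u^\des$ by \eqref{s} is denoted by
$r=(r_1,\dots,r_{n+1})$.

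\begin{proposition}\label{p1}
The map $S$ is a diffeomorphism, and the system is maneuverable on $\cM$. Every
lift of an admissible trajectory has $u_1^\des=\sigma|\dot x^\des|$ with a
constant $\sigma=\pm1$. If the trajectory is strongly admissible, then
$r_2,\dots,r_{n+1}$ are bounded.
\end{proposition}

\noindent{\bf Proof.}
The first claim is a standard fact about relative degree
\cite[Section~4.1]{Isi}. Put $f_0=h_2$ and $f_{j+1}=[h_1,f_j]$. Since
$L_{f_{j+1}}S_k=L_{h_1}L_{f_j}S_k-L_{f_j}S_{k+1}$, induction on $j$ shows that
$L_{f_j}S_k$ equals $0$ for $j+k<n$ and $(-1)^jb$ for $j+k=n$. The matrix
$(L_{f_j}S_k)$, $0\le j<n$, $1\le k\le n$, is therefore nonsingular. Hence $dS$
is invertible, and the bijection $S$ is a diffeomorphism.

For a lift, $|u_1^\des|=|\dot x^\des|>0$, so the continuous function $u_1^\des$
has a constant sign $\sigma$. By \eqref{nf},
\begin{equation}\label{lift}
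e^{ir_1}=\dot x^\des/u_1^\des,\qquad r_{k+1}=\dot r_k/u_1^\des\quad(k=1,\dots,n).
\end{equation}
Conversely, choose $\sigma$ and a continuous $r_1$ satisfying the first
equation. Then \eqref{lift} defines $r$, and \eqref{s} defines a lift.
Finally, $\dot r_1=\operatorname{Im}(\ddot x^\des/\dot x^\des)$. By induction,
each $r_k$ with $k\ge2$ is a polynomial in $1/|\dot x^\des|$ and the components
of the first $k$ derivatives of $x^\des$. This gives the last claim.
\eproof

\section{Statement of the stabilization problem.}

Let $d$ be a metric on $\cO$, and let $\mathcal U=\{u\in\R^2: u_1\neq0\}$.
A maneuvering operator $M$ and a continuous map
$\Phi:\cM\times\cM\times\mathcal U\to\R^2$ determine the control law
\begin{equation}\label{law}
u=\Phi\bigl(q,q^\des(t),u^\des(t)\bigr),\qquad (q^\des,u^\des)=M(x^\des).
\end{equation}

\begin{definition}
The law \eqref{law} solves the stabilization problem on $\cM$ if, for every
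strongly admissible $x^\des$, every solution of \eqref{sys}, \eqref{law} with
$q(0)\in\cM$ exists in $\cM$ for all $t\ge0$ and satisfies
\begin{equation}\label{goal}
x-x^\des\to0,\qquad d(y,y^\des)\to0,\qquad u-u^\des\to0\qquad(t\to\infty).
\end{equation}
\end{definition}

This is the problem posed in \cite[Section~4]{GM}. The same map $\Phi$ has to
serve for all desired trajectories, and the heading error has to tend to zero
as a real number, not merely modulo $2\pi$.

\section{Stabilization of trajectories.}

Put $\xi=x-x^\des$ and $\sigma=\operatorname{sign}u_1^\des$. The functions
constructed below are functions of the independent variables $\xi,s,r$, with
$\sigma$ as a parameter.

\subsection{Choice of the speed and of the heading.}

Let
\begin{equation}\label{g}
g(\xi)=\frac{\xi}{2\sqrt{1+|\xi|^2}},\qquad c=1-\sigma e^{-ir_1}g(\xi),\qquad
\lambda=|c|,\qquad \alpha=r_1+\arg c ,
\end{equation}
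where $|\arg c|<\pi/2$. Since $|c-1|<1/2$, the functions $\lambda$ and $\alpha$
are smooth, and $1/2<\lambda<3/2$. At $\xi=0$ they equal $1$ and $r_1$. The
speed is prescribed by
\begin{equation}\label{speed}
u_1=\lambda u_1^\des .
\end{equation}
We have $\dot\xi=u_1e^{is_1}-u_1^\des e^{ir_1}$ and
$\lambda e^{i\alpha}=e^{ir_1}-\sigma g(\xi)$. Hence \eqref{speed} gives
\begin{equation}\label{xi}
\dot\xi=-|u_1^\des|\,g(\xi)+u_1\bigl(e^{is_1}-e^{i\alpha}\bigr).
\end{equation}
Thus $\alpha$ is a heading at which the position error decreases.

Define the differential operator
\[
\cD\varphi=\bigl\langle\nabla_\xi\varphi,\;e^{is_1}-\lambda^{-1}e^{ir_1}\bigr\rangle
+\sum_{k=1}^n\Bigl(s_{k+1}\frac{\partial\varphi}{\partial s_k}
+\lambda^{-1}r_{k+1}\frac{\partial\varphi}{\partial r_k}\Bigr).
\]
If $\varphi$ does not involve $s_{n+1}$ or $r_{n+1}$, then by \eqref{nf} every
motion that obeys \eqref{speed} satisfies
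\begin{equation}\label{chain}
\dot\varphi=u_1\,\cD\varphi .
\end{equation}
In other words, $\cD$ is differentiation with respect to the signed distance
traveled by the vehicle.

\subsection{Design of the steering law.}

Introduce the heading error and its successive combinations
\begin{equation}\label{eps}
\eps_1=s_1-\alpha,\qquad \eps_{k+1}=\cD\eps_k+\sigma\eps_k\quad(k=1,\dots,n),
\end{equation}
and write $\alpha_k=s_k-\eps_k$.

\begin{proposition}\label{p2}
For $k=1,\dots,n+1$:
\begin{itemize}
\item[\rm(a)] $\alpha_k$ is a smooth function of
$\xi,\,s_1,\dots,s_{k-1},\,r_1,\dots,r_k$ alone;
\item[\rm(b)] $\eps_k$ is unchanged when $2\pi$ is added to both $s_1$ and $r_1$;
\item[\rm(c)] $\eps_k(0,r(t),r(t))=0$ along every lift of an admissible trajectory.
\end{itemize}
\end{proposition}

\noindent{\bf Proof.}
For $k=1$ the three claims follow from \eqref{g}. Suppose that they hold for
some $k\le n$. Since $\cD s_k=s_{k+1}$, we have
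$\alpha_{k+1}=\cD\alpha_k-\sigma\eps_k$, and the only variables that this
expression adds to those of $\alpha_k$ are $s_k$ and $r_{k+1}$. This gives (a).
The coefficients of $\cD$ are unchanged by the shift in (b), which gives (b).
The desired motion itself, for which $\xi=0$ and $s=r$, obeys \eqref{speed}.
Along it $\eps_k\equiv0$, hence $\cD\eps_k\equiv0$ by \eqref{chain}. This gives (c).
\eproof

The steering law is $\eps_{n+1}=0$, that is, $s_{n+1}=\alpha_{n+1}$. By
\eqref{s} and \eqref{speed}, the complete feedback is
\begin{equation}\label{Phi}
\Phi(q,q^\des,u^\des)=\lambda u_1^\des\,
\Bigl(1,\ \frac{\alpha_{n+1}-S_{n+1}(y)}{b(y)}\Bigr).
\end{equation}
By (a), the right-hand side does not involve $s_{n+1}$. It is therefore a smooth
function on $\cM\times\cM\times\mathcal U$.

\subsection{Decay of the heading and position errors.}

\begin{proposition}\label{p3}
Let $(q^\des,u^\des)$ be a lift of an admissible trajectory. Under the feedback
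\eqref{Phi}, every solution with $q(0)\in\cM$ exists in $\cM$ for all $t\ge0$,
and $\xi,\eps_1,\dots,\eps_{n+1}$ tend to zero.
\end{proposition}

\noindent{\bf Proof.}
Let $[0,T)$ be the maximal interval of existence, and let
$\ell(t)=\int_0^t|u_1|$. Since $u_1=\sigma|u_1|\ne0$, equations \eqref{chain}
and \eqref{eps} give
\[
\frac{d\eps_k}{d\ell}=-\eps_k+\sigma\eps_{k+1}\quad(k=1,\dots,n),\qquad
\eps_{n+1}=0 .
\]
Hence each $\eps_k$ is $e^{-\ell}$ times a polynomial in $\ell$. In particular,
it is bounded.

Suppose that $T<\infty$. On $[0,T)$ the vector $r$ is bounded by continuity, and
$\xi$ is bounded because $|\dot\xi|\le3|u_1^\des|$. By
Proposition~\ref{p2}(a), the functions $s_k=\eps_k+\alpha_k$ are then bounded,
successively for $k=1,\dots,n$. As $S^{-1}$ is continuous, $q$ stays in a
compact subset of $\cM$, which contradicts maximality. So $T=\infty$.

The speed $|u_1|\ge|\dot x^\des|/2$ is bounded away from zero. Therefore
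$\ell\to\infty$, all $\eps_k$ tend to zero, and
\[
\int_0^\infty|u_1\eps_1|\,dt=\int_0^\infty|\eps_1|\,d\ell<\infty .
\]
Put $\rho=\sqrt{1+|\xi|^2}$ and $W(t)=\rho(t)+\int_t^\infty|u_1\eps_1|$. From
\eqref{xi} and the inequality $|e^{is_1}-e^{i\alpha}|\le|\eps_1|$ we get
\[
\dot W=\frac{\langle\xi,\dot\xi\rangle}{\rho}-|u_1\eps_1|
\le-\frac{|u_1^\des|}{2}\,\bigl(1-\rho^{-2}\bigr)\le0 .
\]
Thus $W\ge1$ has a limit, and $\rho$ has the same limit. If this limit exceeded
$1$, then $\dot W$ would eventually stay below a negative constant, which is
impossible. Hence $\xi\to0$.
\eproof

\subsection{Main result.}

\begin{theorem}\label{main}
Suppose that condition {\bf A} holds, that $M$ is any maneuvering operator, and
that:
\begin{itemize}
\item[{\bf B.}] $d(y,y')=|y_1-y_1'|+\check d(\check y,\check y')$, where
$\check d$ is a metric on $\check\cO$;
\item[{\bf C.}] $h_1$ and $h_2$ do not depend on $y_1$.
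\end{itemize}
Then the law \eqref{law} with the feedback \eqref{Phi} solves the stabilization
problem on $\cM$, and the input $u$ is bounded on every closed-loop solution.
The same is true for the backstepping feedback of \cite[Section~5]{GM}, with any
positive gains.
\end{theorem}

\begin{remark}
By \eqref{speed}, $u_1$ always has the sign of $u_1^\des$, so the vehicle never
changes its direction of travel. Both directions are covered, since either
value of $\sigma$ may be chosen in the lift.
\end{remark}

\begin{remark}\label{r2}
For desired motions with bounded heading $y_1^\des$, conditions {\bf B} and
{\bf C} can be omitted.
\end{remark}

\noindent{\bf Proof.}
Appendix~A shows that the backstepping feedback also obeys \eqref{speed} and
satisfies Propositions~\ref{p2} and~\ref{p3}. The following argument therefore
applies to both feedbacks.

Let $x^\des$ be strongly admissible. Global existence and the limit $\xi\to0$
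are given by Proposition~\ref{p3}. We show by induction that
\begin{equation}\label{conv}
s_k-r_k\to0\qquad(k=1,\dots,n+1).
\end{equation}
By Proposition~\ref{p2}(c), $\alpha_k(0,r,r)=r_k$, so
\[
s_k-r_k=\eps_k+\bigl[\alpha_k(\xi,s,r)-\alpha_k(0,r,r)\bigr].
\]
By (b), the bracket does not change if the same multiple of $2\pi$ is subtracted
from $s_1$ and $r_1$. At each instant we may thus take $r_1\in[0,2\pi]$. The
other components of $r$ are bounded by Proposition~\ref{p1}. Suppose that
$s_j-r_j\to0$ for all $j<k$, which is no assumption when $k=1$. Then the two
lists of arguments on which $\alpha_k$ depends by (a) stay in a fixed compact
set, and their difference tends to zero. By uniform continuity the bracket tends
to zero. Since $\eps_k\to0$, this proves \eqref{conv}.

By condition {\bf C}, the functions $S_2,\dots,S_{n+1}$ and $b$ do not depend on
$y_1$. Hence $(0,\check y)=S^{-1}(0,s_2,\dots,s_n)$. Together with \eqref{s},
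this shows that $\check y$ and $u_2/u_1$ are continuous functions of
$(s_2,\dots,s_{n+1})\in\R^n$. The same functions of the bounded vector
$(r_2,\dots,r_{n+1})$ give $\check y^\des$ and $u_2^\des/u_1^\des$. So
$u_2^\des/u_1^\des$ is bounded, and \eqref{conv} and uniform continuity on a
ball yield
\[
\check d(\check y,\check y^\des)\to0,\qquad
\frac{u_2}{u_1}-\frac{u_2^\des}{u_1^\des}\to0 .
\]
Since $y_1-y_1^\des=s_1-r_1\to0$, condition {\bf B} gives $d(y,y^\des)\to0$.
Finally, $u_1^\des$ is bounded and $u_1/u_1^\des=\lambda\to1$. Hence $u^\des$ is
bounded, $u-u^\des\to0$, and the continuous function $u$ is bounded.

In the situation of Remark~\ref{r2} the whole vector $r$ is bounded. One then
applies the last argument to $y$ and $u_2/u_1$ as continuous functions of $s$,
and neither {\bf B} nor {\bf C} is needed.
\eproof

\section{Application to a truck with trailers.}

Consider a truck with $n-2\ge0$ trailers, each hitched at the midpoint of the
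preceding axle. Let $x$ and $y_1$ be the position and heading of the rearmost
axle, let $y_2,\dots,y_n\in S^1$ be the angles between consecutive axles, and
let $l_1,\dots,l_{n-1}>0$ be the distances between their midpoints. The model
\cite[Section~6]{GM} is \eqref{sys} with $h_1=(\eta_1,\dots,\eta_{n-1},0)$ and
$h_2=\partial/\partial y_n$, where
\[
\eta_1=\frac{\tan y_2}{l_1},\qquad
\eta_k=\Bigl(\frac{\tan y_{k+1}}{l_k}-\frac{\sin y_k}{l_{k-1}}\Bigr)
\prod_{j=2}^k\sec y_j\quad(k=2,\dots,n-1).
\]
It is defined on the open dense set where $\cos y_k\ne0$ for $k=2,\dots,n$.
This set has $2^{n-1}$ components $\R^2\times\cO$. On each of them the angles
$y_2,\dots,y_n$ range over open half-circles, and we take
$d(y,y')=\sum_k|y_k-y_k'|$.

\begin{proposition}
Conditions {\bf A}, {\bf B} and {\bf C} hold on each component.
\end{proposition}

\noindent{\bf Proof.}
Conditions {\bf B} and {\bf C} are immediate. We claim that
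$S_k=\theta_k\tan y_k+\zeta_k$ for $k=2,\dots,n$, where $\theta_k\ne0$ and
$\zeta_k$ depend only on $y_2,\dots,y_{k-1}$. This holds for $S_2=\eta_1$. If it
holds for some $k<n$, then $S_{k+1}=\sum_{j=2}^k\eta_j\,\partial S_k/\partial y_j$,
and $y_{k+1}$ enters only through $\eta_k$. The claim for $k+1$ follows, with
$\theta_{k+1}=\theta_k\,l_k^{-1}\sec^2y_k\prod_{j=2}^k\sec y_j$. Consequently
$\partial S_k/\partial y_n$ vanishes for $k<n$ and is nonzero for $k=n$. The
tangent maps each half-circle bijectively onto $\R$, so the equations
$S_k(y)=s_k$ determine $y_1,\dots,y_n$ uniquely, one after another.
\eproof

Applying Theorem~\ref{main} on the component that contains the initial state,
with the lift taken in the same component, we recover the almost global result
of \cite{GM}. From any configuration in which no two neighboring axles are
orthogonal, the vehicle tracks any strongly admissible trajectory, with the
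rearmost axle moving forward or backward as desired. As in \cite{GM}, collisions
between parts of the vehicle are ignored.

\section*{Appendix A. The backstepping feedback.}

The feedback of \cite{GM} has gains $\gamma,\delta_1,\dots,\delta_n>0$ and uses
the smooth functions
\[
g(\xi)=\frac{\tanh(\gamma|\xi|)}{|\xi|}\,\xi,\qquad
V_0(\xi)=\sinh^2(\gamma|\xi|),
\]
for which $\langle\nabla V_0,g\rangle=2\gamma V_0$. With this $g$, define
$\lambda,\alpha,\cD$ as in Subsection~5.1. That subsection remains valid, except
that now $|c-1|<1$ and $0<\lambda<2$. Keep $\eps_1=s_1-\alpha$, and put
\[
\delta_0=1,\qquad
\eps_0=\Bigl\langle\nabla V_0,\ e^{i\alpha}\,\frac{e^{i\eps_1}-1}{\eps_1}\Bigr\rangle,
\]
where the quotient is extended smoothly to $\eps_1=0$. Replace the recursion in
\eqref{eps} by
\begin{equation}\label{eps2}
\eps_{k+1}=\cD\eps_k+\frac{\sigma\gamma}{\lambda}\,\eps_k
+\frac{\delta_{k-1}}{\delta_k}\,\eps_{k-1}\qquad(k=1,\dots,n).
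\end{equation}

\medskip\noindent{\bf Identification of the feedback.}
With these data, \eqref{Phi} is the feedback of \cite[Subsections 5.3--5.5]{GM}.
Indeed, that paper uses the clock $\tau=\int|u_1^\des|\,dt$ and the inputs
$w_1=u_1/|u_1^\des|$ and $w_2=\frac{d}{d\tau}(s_n-r_n)$. It sets
$w_1=\sigma\lambda$, which is \eqref{speed}, so that
$d/d\tau=\sigma\lambda\cD$. It then defines virtual controls
$A_0=\alpha-r_1,\,A_1,\dots,A_n$ (called $\alpha_0,\dots,\alpha_n$ there) and
sets $w_2=A_n$. Put
\[
E_k=s_k-r_k-A_{k-1},\quad V_k=V_{k-1}+\tfrac12\delta_kE_k^2\quad(k=1,\dots,n),
\qquad E_{n+1}=\frac{w_2-A_n}{\sigma\lambda}.
\]
The definition of $A_k$, formula (44) of \cite{GM}, is equivalent to
\[
dE_k/d\tau=\sigma\lambda E_{k+1}-\gamma E_k-X_k/\delta_k .
\]
Here $X_k$ is the gradient of $V_{k-1}$ applied to the difference quotient,
between the values $s_k-r_k$ and $A_{k-1}$, of the right-hand side of the
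preceding subsystem. By \eqref{xi}, $X_1=\sigma\lambda\eps_0$. For $k\ge2$ the
variable $s_k-r_k$ enters only the last equation of that subsystem, linearly and
with coefficient $\sigma\lambda$, so $X_k=\sigma\lambda\delta_{k-1}E_{k-1}$.
Division by $\sigma\lambda$ gives \eqref{eps2}. Thus $E_k=\eps_k$ for
$k=1,\dots,n+1$, and the law $w_2=A_n$ is $\eps_{n+1}=0$.

\medskip\noindent{\bf Proof of Propositions \ref{p2} and \ref{p3} for this feedback.}
The function $\eps_0$ is smooth, depends only on $\xi,s_1,r_1$, is unchanged by
the shift in (b), and vanishes at $\xi=0$. The coefficient $\sigma\gamma/\lambda$
is a smooth function of $\xi,r_1$ that is also unchanged by the shift. Hence the
induction in Proposition~\ref{p2} applies to \eqref{eps2} as it stands.

By \eqref{xi}, \eqref{chain} and \eqref{eps2},
\begin{align*}
\dot V_0&=-2\gamma|u_1^\des|V_0+u_1\delta_0\eps_0\eps_1,\\
\delta_k\eps_k\dot\eps_k&=-\gamma|u_1^\des|\,\delta_k\eps_k^2
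+u_1\bigl(\delta_k\eps_k\eps_{k+1}-\delta_{k-1}\eps_{k-1}\eps_k\bigr)
\qquad(k=1,\dots,n).
\end{align*}
On summation the terms containing $u_1$ telescope and, since $\eps_{n+1}=0$,
cancel. Therefore $\dot V_n=-2\gamma|u_1^\des|V_n$. In particular
$\eps_1,\dots,\eps_n$ are bounded, and the second paragraph of the proof of
Proposition~\ref{p3} gives $T=\infty$. Since $\inf|u_1^\des|>0$, we have
$V_n\to0$, so $\xi,\eps_1,\dots,\eps_n$ tend to zero.
\eproof

\end{document}
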